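# Conditional Limits on Speeding Up Planning in Markov Decision Processes via Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much time can be saved by reusing work across stochastic shortest path (SSP) problems that share their dynamics. We study a case very favorable to abstraction: $n$-state Markov decision processes (MDPs) supplied with a balanced hierarchy of clusters, each having at most $b$ exits and $2b$ entrances, for a constant $b$. If moves are deterministic, or if there are no choices, such a hierarchy absorbs a change of cost or goal in $O(\log n)$ operations. We prove that this fails when choice and chance are combined, assuming the Strong Exponential Time Hypothesis or its weaker version for formulas. When congestion changes at one state at a time and $b\ge5$, every planner with polynomial preprocessing needs amortized time $n^{1-4/b-o(1)}$, even if it may lose any fixed polynomial factor in solution cost. Planning from scratch takes nearly linear time on these instances. When only the goal changes and $b\ge2$, solving $q=n^\eta$ goals ($0<\eta\le1$) to relative error $q^{-2/(b-1)}$ takes time $(nq)^{1-o(1)}$, the cost of solving them separately.

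## 1 Introduction and Motivation

An agent in a video game or a warehouse faces many planning problems on one map. Its destination changes, and so does the congestion it meets. Isaza, Szepesvári, Bulitko, and Greiner (2008) asked whether the abstraction hierarchies of deterministic path planning carry over to SSPs with general costs. Their algorithm merges states in pairs, links the clusters by options, and repeats. They observed that $\log n$ levels could in principle give logarithmic planning time, and cautioned that solution quality might then be hard to guarantee.

Behind that caution is a question about all planners. Would a better construction remove the difficulty, or is there an obstacle to reusing work in stochastic planning?

To isolate this question, we give the planner an excellent hierarchy for free. Every cluster, at every scale, communicates with the rest of the MDP through a constant number of bottleneck states. With deterministic moves, a cluster is then described exactly by its entrance-to-exit distances. With one action per state, it is described exactly by its exit probabilities and expected costs. Either description has constant size and can be computed from those of the two subclusters. A local change is therefore repaired in $O(\log n)$ arithmetic operations, whatever the horizon.

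We show that MDPs behave differently. The values at a few exits can carry many bits in their low-order digits, and a cluster can evaluate Boolean formulas on those bits. The result changes the cluster's behavior only slightly, so an approximate planner might hope to ignore it. However, a random walk through many such clusters turns the slight change into the difference between almost certain success and almost certain failure.

The paper makes three contributions:

(i) a conditional, nearly linear lower bound on the time to handle a change of congestion, with upper bounds showing that its dependence on size and horizon has the right form;

(ii) a conditional lower bound for changing goals at inverse-polynomial accuracy, which matches the cost of solving each goal separately;

(iii) an unconditional proof that some clusters with few exits cannot be substantially compressed without knowledge of their surroundings.

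Section 2 states the results. Section 3 builds the cluster used in the lower bounds, which Section 4 proves. Section 5 proves the upper bounds. Sections 6 and 7 discuss earlier work and limitations.

## 2 Problem Formulation and Theory

**Definition 1** An *MDP* has a set $X$ of $n$ states, one or two actions at each state, transition probabilities $p(y|x,a)$, and a cost $c(x)\ge1$ for acting in $x$. All numbers are rationals with $O(\log n)$ bits. For a goal $g$, let $v_g(x)$ be the least expected cost of reaching $g$ from $x$. The *horizon* is $\max_x v_g(x)$.

The horizon bounds the expected number of steps of an optimal policy. State costs express the congestion model of Isaza et al. (2008): if steps cost 1 and an action at $x$ leaves the agent in place with probability $f$, the effect is the same as setting $c(x)=1/(1-f)$. We therefore call a change of one number $c(x)$ a *congestion update*.

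**Definition 2** An *exit* of $R\subseteq X$ is a state outside $R$ that can be reached in one step from $R$. An *entrance* is a state in $R$ that can be reached in one step from outside. A *$b$-hierarchy* is a binary tree of clusters of depth $O(\log n)$. Its root is $X$, its leaves are the single states, and every other cluster is partitioned by its two children. Every cluster has at most $b$ exits and at most $2b$ entrances.

Throughout, $b$ is a constant on which hidden constants may depend. An MDP with a $b$-hierarchy has treewidth below $6b$ (Section 5).

**Definition 3** A *$\rho$-accurate answer* for start $s$ and goal $g\ne s$ is either a number in $[v_g(s),\rho v_g(s)]$, or an action $a$ with
$$c(s)+\sum_y p(y|s,a)v_g(y)\le\rho\, v_g(s).$$
A *dynamic planner* receives an MDP with a $b$-hierarchy, and then a sequence of operations, each a congestion update or a request for an answer. It has preprocessing time $t_0$ and amortized time $t$ if it handles $k$ operations in time $t_0+kt$.

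Our lower bounds hold for either kind of answer. They apply to arbitrary word-RAM algorithms, including randomized ones that get each answer right with probability $2/3$. The time bounds use the following assumption.

**Formula hypothesis** There is no $\delta>0$ such that, for every $k$, satisfiability of Boolean formulas with $N$ variables and size $N^k$ can be decided in randomized time $O(2^{(1-\delta)N})$.

This follows from the randomized Strong Exponential Time Hypothesis (SETH; Impagliazzo & Paturi, 2001), because a CNF with clauses of bounded length has polynomial size once repeated clauses are removed.

Our main result concerns congestion.

**Theorem 1** Assume the formula hypothesis. Fix $b\ge5$, $C\ge1$ and $\delta>0$, and consider dynamic planners with preprocessing time $O(n^C)$.

(a) None gives $n^C$-accurate answers in amortized time $O(n^{1-4/b-\delta})$, even on instances of polynomial horizon.

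(b) For any constant $\rho\ge1$, none gives $\rho$-accurate answers in amortized time $H^{b/4-1-\delta}n^{o(1)}$, where $H$ is a given bound on the horizon.

Both statements hold even if the start and goal never change and all operations are announced in advance.

The next theorem supplies the comparison. Its running times count arithmetic operations.

**Theorem 2** Suppose that we are given a $b$-hierarchy, a bound $H$ on the horizon, and $0<\varepsilon\le1$.

(a) If $H$ and $1/\varepsilon$ are polynomial in $n$, a $(1+\varepsilon)$-accurate answer can be computed from scratch in expected time $n\,\mathrm{polylog}\,n$.

(b) After $O(n(H/\varepsilon)^{b+1})$ preprocessing, a planner can handle each congestion update in time $O((H/\varepsilon)^{b+1}\log n)$ and give $(1+\varepsilon)$-accurate answers in time $O(\log n)$.

Under the hypothesis, then, no planner has polynomial preprocessing and amortized time $f(b)n^{1-\delta}$ for all $b$, whatever the function $f$ and the constant $\delta>0$. In this sense replanning from scratch is optimal. Logarithmic dependence on $n$ is attainable, but at constant accuracy its price is $H^{\Theta(b)}$.

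We next fix the costs and vary only the goal, as Isaza et al. did.

**Theorem 3** Assume the formula hypothesis. Fix $b\ge2$, $0<\eta\le1$ and $\delta>0$. Suppose that we are given an MDP with a $b$-hierarchy, one start, and at most $n^\eta$ goals. No algorithm gives $(1+n^{-2\eta/(b-1)})$-accurate answers for all these goals in total time $O(n^{1+\eta-\delta})$, preprocessing included. This holds even if costs lie in $[1,2]$ and every listed goal has horizon $O(\log n)$.

By Theorem 2(a), solving the goals separately takes $n^{1+\eta}\,\mathrm{polylog}\,n$ operations. At this accuracy, two exits already rule out any polynomial saving.

The last result needs no hypothesis. It limits any abstraction computed from a cluster alone, whether it consists of options, a smaller MDP, or other data.

**Theorem 4** Fix $b\ge3$ and $C\ge1$. For infinitely many $n$ there is a family of $n$-state SSPs with the following properties. Each consists of a remainder and identical copies of a cluster $R$ with $b$ exits and $|R|=n^{1-2/b\pm o(1)}$ states. Suppose that a function maps each such cluster, with its costs, to a bit string, and that this string and the remainder determine an $n^C$-accurate answer. Then some cluster is mapped to at least $|R|/\mathrm{polylog}\,n$ bits.

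## 3 Encoding a Formula in a Cluster

This section builds an acyclic cluster, the *room*, with exits $y_0,\dots,y_d$, where $d\ge1$ is a constant. Each state carries a *charge* in $[0,1]$. Given exit values $u_0,\dots,u_d$, the *value* of a state is the least expected sum of the charges paid from it plus the value of the exit reached. Charges will later become either costs or probabilities. A *choice state* selects one of two successors. A *coin state* moves to one of two successors with equal probability.

Let $\varphi$ be a formula of polynomial size in $N$ variables, with $N$ large. By balancing (Spira, 1971) and duplicating subformulas, we may assume that it is a complete binary tree of AND and OR nodes, of depth $\Delta=O(\log N)$, with literals at the leaves. Split the variables into three blocks, with assignments $\alpha,\beta,\gamma$. The last block has $d\ell$ variables, where $\ell=\Theta(N)$. The first may be empty.

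The construction has four steps.

**Step 1:** *Encode $\gamma$ in the exit values.* Let $P$ be the power of two in $[N^2,2N^2)$. Choose $w=\lceil \ell/\log_2P\rceil$ distinct primes $m_1,\dots,m_w$ in $(P,2P]$; they exist by the prime number theorem. Let $T=2^\lambda$ be the least power of two that is at least their product, and put $L=4PT$. The product lies between $P^w$ and $(2P)^w$, so
$$2^\ell\le T\le L\le 2^{\ell+o(N)}.$$

Cut $\gamma$ into $d$ strings of length $\ell$, and cut each string into $w$ groups of at most $\log_2P$ bits. By the Chinese remainder theorem, we can encode string $j$ as an integer $t_j\in[0,T)$ whose residue modulo $m_i$ is the number written in group $i$. Set
$$u_0(\gamma)=1,\qquad u_j(\gamma)=1-2t_j/L\quad(1\le j\le d).$$
These values lie in $[0,1]$. Every $\gamma$-literal is now a disjunction of at most $P$ conditions of the form $t_j\equiv r \pmod{m_i}$ with $0\le r<P$.

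**Step 2:** *Measure the distance to an arithmetic progression.* For $0\le\tau\le L$, a *tangent state* for $(j,\tau)$ has charge $(\tau/L)^2$. It moves to $y_j$ with probability $\tau/L$ and to $y_0$ otherwise. Its value is
$$1+\frac{(t_j-\tau)^2-t_j^2}{L^2}.\tag{1}$$

Fix integers $0\le r\le T$ and $1\le m\le2P$, and write $\sigma_h=mT/2^h$. The *ladder* $(j,r,m)$ has states $E_0,\dots,E_{\lambda+1}$ and $O_0,\dots,O_\lambda$:

- $E_0$ and $O_0$ are the tangent states for $(j,r)$ and $(j,r+mT)$.
- $E_{h+1}$ is a choice state with successors $E_h,O_h$ and charge $1/2$.
- $O_{h+1}$ is a coin state with the same successors and charge $1/2-\sigma_h^2/(4L^2)$.

Let $G_h=\{r+i\sigma_h:0\le i\le2^h\}$. Let $e_h$ and $o_h$ be the squared distances from $t_j$ to the nearest point of $G_h$ with even and with odd index $i$, respectively. We claim that $E_h$ and $O_h$ have values
$$1+\frac h2+\frac{e_h-t_j^2}{L^2}\qquad\text{and}\qquad 1+\frac h2+\frac{o_h-t_j^2}{L^2}.\tag{2}$$

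For $h=0$ this is (1). The even points of $G_{h+1}$ are the points of $G_h$, so $e_{h+1}=\min(e_h,o_h)$. For the odd points, take consecutive points $a,a+\sigma_h$ of $G_h$ that enclose $t_j$, or the nearest such pair if none does. They are a nearest even and a nearest odd point, in some order. Their midpoint is a nearest odd point of $G_{h+1}$. Hence
$$o_{h+1}=\Big(t_j-a-\frac{\sigma_h}2\Big)^2=\frac{e_h+o_h}2-\frac{\sigma_h^2}4,$$
and (2) follows by induction.

At the top of the ladder, $e_{\lambda+1}$ is the squared distance from $t_j$ to $\{r,r+m,\dots,r+Tm\}$. It is $0$ if $t_j$ belongs to this progression and at least $1$ otherwise.

**Step 3:** *Give all tests a common baseline.* The *test* $(j,r,m)$ is a state of charge 0 that moves uniformly to the top of one of $d$ private ladders. These are $(j,r,m)$ and the ladders $(j',0,1)$ for $j'\ne j$. Put
$$\Phi(\gamma)=\frac{\lambda+3}2-\frac{t_1^2+\dots+t_d^2}{dL^2}.$$
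Define the *excess* of a test, or of a state above the tests, as its value minus $\Phi(\gamma)$.

By (2), a test has excess $0$ if $t_j$ lies in its progression, in which case we say that it passes. Otherwise its excess is at least $1/(dL^2)$. For $r<m$, it passes exactly when $t_j\equiv r\pmod m$. The test $(1,0,1)$ always passes, and $(1,T,1)$ never does.

**Step 4:** *Assemble the formulas.* All remaining states have charge 0. The room's root heads a complete binary tree of choice states, leading to one copy of $\varphi$ for every $\beta$. In each copy, OR nodes are choice states and AND nodes are coin states. Each literal becomes a complete binary choice tree over $P$ private tests, with repetitions as needed:

- A $\gamma$-literal uses its congruences from Step 1.
- A $\beta$-literal uses always-passing tests if it is true in this copy, and never-passing tests otherwise.
- An $\alpha$-literal has one always-passing and one never-passing test under each lowest choice state. We call these always-passing tests *gates*.

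To *load* an assignment $\alpha_\beta$ into copy $\beta$, we declare the gates of its false $\alpha$-literals *closed* and the others *open*. A policy is *legal* if it never takes an action leading to a closed gate. A non-gate alternative is always available. Values in the room are taken over legal policies.

Call a loaded room *positive at $\gamma$* if $\varphi(\alpha_\beta,\beta,\gamma)$ is true for some $\beta$, and *negative* otherwise. Put
$$\kappa=\frac{2^{-\Delta}}{dL^2}=2^{-2\ell-o(N)}.$$

**Lemma 1** With exit values $u(\gamma)$, the root has value $\Phi(\gamma)$ if the room is positive, and at least $\Phi(\gamma)+\kappa$ if it is negative. The room has $2^{|\beta|}\mathrm{poly}(N)$ states. All paths from the root to an exit contain the same number $D$ of room states, and $\lambda+3\le D\le|\beta|+\ell+o(N)$.

*Proof.* Excesses are nonnegative. A choice state takes their minimum and a coin state their average. By induction, a subformula of depth $i$ has excess $0$ if it is true, and at least $2^{-i}/(dL^2)$ if it is false. The root takes the minimum over $\beta$. The size bound is immediate, and $D=|\beta|+\Delta+\log_2P+\lambda+3$. ∎

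The room also has a suitable hierarchy. Grow each ladder from the bottom, one state at a time. At every state above the ladders, merge the clusters of its children and then add the state itself. The depth is $O(D)$. Every cluster that is not a single state has at most $\max(3,d)$ entrances, and its exits are among $y_0,\dots,y_d$.

## 4 Lower Bounds on Planning Time

We begin with changing goals, where the room can be used directly.

### 4.1 Changing Goals

*Proof of Theorem 3.* We may assume $\delta<\eta$. Set $\eta'=\eta-\delta/2$ and $d=b-1$. Use no $\alpha$-variables, and let
$$\ell=\Big\lfloor\frac{\eta'N}{(1+\eta')d}\Big\rfloor,\qquad|\beta|=N-d\ell.$$

Give each room state a cost of 1 plus its charge. Add a *reference room* of the same shape and with the same exits, in which all tests always pass and the root costs an extra $\kappa/2$. The start $s$ chooses between the two rooms.

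Each exit $y_j$ is the root of a complete binary choice tree with one leaf for every $\gamma$. That leaf costs $1+u_j(\gamma)$ and leads to a state $g_\gamma$, which leads to $s$. All unspecified costs are 1. The listed goals are the states $g_\gamma$.

For goal $g_\gamma$, the optimal cost from $y_j$ is $d\ell+1+u_j(\gamma)$, since a wrong turn forces a second descent through a tree. Put $Z=D+d\ell+2+\Phi(\gamma)$. Starting from $s$, the reference room gives cost $Z+\kappa/2$. By Lemma 1, the other room gives cost $Z$ if it is positive at $\gamma$, and at least $Z+\kappa$ otherwise. Thus a $(1+\varepsilon)$-accurate answer of either kind distinguishes the cases whenever $\varepsilon(Z+1)<\kappa/2$.

We have $2^{|\beta|}\le n\le2^{|\beta|+o(N)}$, so the number of goals is $2^{d\ell}\le n^\eta$. Both $Z$ and the horizons are $O(\log n)$. Also $\kappa=n^{-2\eta'/d\pm o(1)}$, so $\varepsilon=n^{-2\eta/d}$ is small enough for large $N$.

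For the hierarchy, treat the $b$ exit trees together. At a leaf, start with $g_\gamma$ and add its $b$ predecessors one at a time. At an inner node, merge the two child clusters and add the $b$ copies of that node one at a time. These clusters have at most $2b$ entrances and only the exit $s$. Finally, merge the two rooms, add $s$, and merge with the exit trees. This is a $b$-hierarchy.

The formula is satisfiable exactly when the room is positive at some $\gamma$. The supposed algorithm would decide this in time
$$2^{(1+\eta-\delta)|\beta|+o(N)}=2^{N-\delta|\beta|/2+o(N)}.$$
Since $|\beta|\ge N/2$, this contradicts the hypothesis. ∎

### 4.2 Amplifying the Gap

For Theorem 1 we must turn the gap $\kappa$ into a large ratio. Let $d=b-2$. We build a *corridor* on states $z_{-K},\dots,z_K$, with a *cell* attached to each $z_i$ for $|i|<K$. The agent leaves this cell either to the *left*, reaching $z_{i-1}$, or to the *right*, reaching $z_{i+1}$. Set
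$$\theta=\frac{\kappa}{8(D+1)},\qquad K=\lceil N^2/\theta\rceil=2^{2\ell+o(N)},\qquad J=\lceil\log_2(1/\theta)\rceil .$$

**Dials.** A *dial* is a chain of $J$ coin states. It reaches switch $k$ with probability $2^{-k}$ for $k\le J$, and switch $J+1$ with probability $2^{-J}$. At a switch the agent either goes left or enters a gate that leads right.

The least probability with which a legal policy goes left is the total weight of the switches whose gates are closed. We call this the dial's *setting*. Any multiple of $2^{-J}$ in $[0,1]$ is a possible setting. This includes every $u_j(\gamma)$, because $L$ is a power of two and $L\le2^J$.

**Charges as probabilities.** Each cell contains a copy of the room. Its exit $y_0$ is identified with $z_{i-1}$. For $j\ge1$, exit $y_j$ is the top of a dial set to $u_j(\gamma)$.

The *height* of a room state is its distance from the exits. At a state of height $h$ and charge $\chi$, we modify every action as follows. It goes left with probability $\chi/(h+1)$, goes right with probability $(1-\chi)/(h+1)$, and otherwise makes its original transition.

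A state of height $h$ and value $V$ now has least legal left probability $V/(h+1)$. This holds at the exits, where $h=0$. Inductively, an action whose successors have average value $V'$ gives left probability
$$\frac\chi{h+1}+\frac h{h+1}\cdot\frac{V'}h=\frac{\chi+V'}{h+1}.$$

**Removing the baseline.** The state $z_i$ is a coin state leading to the room's root or to one further dial. We set this dial within $2\theta$ of
$$1-\frac{\Phi(\gamma)}{D+1}-4\theta .$$
This number is in $[0,1]$, since $0\le\Phi(\gamma)\le D/2$. By Lemma 1, the least legal left probability from $z_i$ is
$$\le\tfrac12-\theta\ \text{ if the room is positive},\qquad \ge\tfrac12+\theta\ \text{ if it is negative}.\tag{3}$$

**Costs.** The goal is $g=z_K$. The state $z_{-K}$ is a *pit* leading to $g$. The start $s$ chooses between $z_0$ and a *detour* state that also leads to $g$. This fixes the number of states,
$$n=2^{|\beta|+2\ell+o(N)}.$$
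Let $\rho\ge1$ be an integer bounded by a polynomial in $n$. A visit to a cell takes at most $D'=D+J+3$ steps. Put
$$B=4K^2D'+1,\qquad\Gamma=4\rho^2B.$$
The pit and all closed gates cost $\Gamma$, the detour costs $2\rho B$, and every other state costs 1. Opening or closing a gate is thus a single congestion update.

**Lemma 2** For large $N$, the horizon is at most $3\Gamma$ whichever gates are closed. If all rooms are loaded identically and all dials are set for $\gamma$, a $\rho$-accurate answer for $(s,g)$ reveals whether the room is positive at $\gamma$.

*Proof.* A stationary policy that acts identically in all cells induces a walk on the indices $i$ with a fixed bias. If it goes right with probability at least $1/2$, then $(K+i)^2$ increases in expectation by at least 1 per visit. Otherwise $(K-i)^2$ does. Both are at most $4K^2$, so the walk ends after at most $4K^2$ visits in expectation.

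Apply this to a policy that avoids all gates. Allowing for a start at a closed gate and for a fall into the pit, its cost is at most $2\Gamma+D'+4K^2D'\le3\Gamma$. This bounds the horizon.

Now let $\xi=(1+2\theta)/(1-2\theta)\ge e^{4\theta}$. Since $\Gamma=2^{O(N)}$, for large $N$ we have
$$\xi^{-K}\le e^{-4N^2}\le1/\Gamma.$$

Suppose that the room is positive. In every cell, use the legal policy from (3). Then $\xi^{-i}$ is a supermartingale, so the probability of reaching the pit from $z_0$ is at most $\xi^{-K}$. Hence $v_g(z_0)\le4K^2D'+1=B$, and
$$\rho\, v_g(s)\le\rho(1+B)<1+2\rho B.$$
An accurate action must choose $z_0$, and an accurate number is below $1+2\rho B$.

Suppose that the room is negative, and consider any policy, legal or not. Given the history at the start of a visit to a cell, let $q$ be the probability of leaving it to the right without entering a closed gate. A legal policy maximizes this probability. Indeed, entering a closed gate forfeits the event, and inside the room the alternative action has the same immediate left and right probabilities. So (3) gives $q\le\frac12-\theta$, and
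$$q\xi+(1-q)/\xi\le1.$$
The process that equals $\xi^i$ until the pit or a closed gate is entered, and 0 afterwards, is therefore a supermartingale. From $z_0$, the agent reaches $g$ without entering either with probability at most $\xi^{-K}\le1/\Gamma$. Thus $v_g(z_0)\ge\Gamma-1$.

Choosing $z_0$ from $s$ then costs at least $\Gamma>\rho(1+2\rho B)$, whereas the detour costs $1+2\rho B$. An accurate action must choose the detour, and an accurate number is at least $1+2\rho B$. ∎

For $b\ge5$ the corridor has a $b$-hierarchy. Cluster each room as in Section 3, and each dial, which is a tree, in the same way. The exits of the merged clusters in a room are among its $d$ dials and $z_{i-1},z_{i+1}$. A single state has at most $\max(4,d+2)=b$ successors. Within a cell, merge the dials, then add the room, then $z_i$. Merge consecutive cells in a balanced tree; an interval of cells has two exits and at most three entrances. Finally add the pit, $g$, the detour and $s$. The depth is $O(D+J+\log K)=O(\log n)$.

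### 4.3 Changing Congestion

*Proof of Theorem 1.* We may assume that $\delta$ is small. Set
$$\ell=\lfloor N/(2Cb)\rfloor,\qquad|\beta|=d\ell,\qquad|\alpha|=N-2d\ell.$$
Then $n=2^{b\ell+o(N)}$, and preprocessing takes time at most $2^{N/2+o(N)}$.

For each $\alpha$, load it into every copy of $\varphi$ in every room. This takes at most $n$ updates. Then, for each $\gamma$, set the dials and request an answer. This takes $O(KJ)=2^{2\ell+o(N)}$ operations per $\gamma$. The whole sequence has length
$$2^{|\alpha|}\big(n+2^{d\ell+2\ell+o(N)}\big)=2^{|\alpha|+b\ell+o(N)}.$$
It does not depend on the answers, and it can be generated in $\mathrm{poly}(N)$ time per operation.

By Lemma 2, the answers determine whether $\varphi$ is satisfiable. For a randomized planner, run $O(N)$ independent copies and take a majority for each request.

For (a), take $\rho=\lceil n^C\rceil$. The horizon is then polynomial in $n$. An amortized time of $n^{1-4/b-\delta}=2^{(b-4-\delta b)\ell+o(N)}$ gives total time
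$$2^{|\alpha|+(2b-4)\ell-\delta b\ell+o(N)}=2^{N-\delta N/(2C)+o(N)},$$
where we used $2b-4=2d$. The saving does not depend on the degree of the polynomial bounding the size of $\varphi$, so this contradicts the hypothesis.

For (b), round $\rho$ up to an integer and take $H=3\Gamma=2^{4\ell+o(N)}=n^{4/b\pm o(1)}$. Then
$$H^{b/4-1-\delta}n^{o(1)}\le n^{1-4/b-4\delta/b+o(1)},$$
and the same calculation applies. ∎

### 4.4 Clusters That Cannot Be Compressed

*Proof of Theorem 4.* Use the corridor with $d=b-2$, $|\beta|=d\ell$ and one $\alpha$-variable. Let $\varphi$ say that this variable is true and that $\beta=\gamma$. Take $\rho=\lceil n^C\rceil$, and let $R$ be the room. Then $|R|=2^{d\ell}\mathrm{poly}(\ell)=n^{1-2/b\pm o(1)}$.

For a set $S\subseteq\{0,1\}^{d\ell}$, load "true" into copy $\beta$ exactly when $\beta\in S$. The room depends only on $S$, and the remainder depends only on $\gamma$. By Lemma 2, an accurate answer reveals whether $\gamma\in S$. Distinct sets $S$ must therefore receive distinct strings, and some string has at least $2^{d\ell}-1$ bits. ∎

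## 5 Planning With and Without an Abstraction

*Proof of Theorem 2(a).* We use Theorem 1.1 of Dong, Lee, and Ye (2021). Consider a linear program $\min\{c^\top z:Az=a,\ 0\le z\le U\}$ with $k$ variables, where $A$ has full row rank. Suppose that we are given a tree decomposition of width $\tau$ of the graph that joins two rows when they share a nonzero column. Suppose also that some feasible point is at least $r$ away from every bound. The theorem says that, for $0<\mu\le1/2$, a feasible point within $\mu\|c\|_2\|U\|_2$ of optimal can be found in expected time $\tilde O(k\tau^2\log(\|U\|_2/(\mu r)))$.

Let $\zeta=\varepsilon/(2nH)$. With one variable $z(x,a)\in[0,2H+1]$ for each action at each $x\ne g$, minimize $\sum c(x)z(x,a)$ subject to
$$\sum_a z(y,a)-\sum_{x,a}p(y|x,a)z(x,a)=\mathbb I[y=s]+\zeta\qquad(y\ne g).$$
This is the usual occupancy program. Its optimum is $v_g(s)+\zeta\sum_yv_g(y)$, which lies in $[v_g(s),v_g(s)+\varepsilon/2]$. The columns of an optimal policy form an invertible matrix, so the rank is full.

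For an interior point, put $\zeta/2$ on every variable. The remaining right-hand sides are nonnegative and sum to at most 2. Routing them with an optimal policy adds at most $2H$ to any variable. We may therefore take $r=\zeta/2$.

The hierarchy provides the tree decomposition. The bag of a leaf $\{x\}$ consists of $x$ and its exits. The bag of any other cluster consists of the entrances and exits of its children, and has size at most $6b$. The bags containing $y$ are those on the tree paths from the leaf $\{y\}$ to itself and to the leaves of its predecessors, so they are connected. Each column is supported in a leaf bag.

Solving to additive error $\varepsilon/2$ gives an accurate number, since $v_g(s)\ge1$. Doing this for each successor of $s$ gives an accurate action. ∎

*Proof of Theorem 2(b).* We round the Bellman equations once and then maintain their solution exactly. Let $\Lambda=\{0,\varepsilon,2\varepsilon,\dots,M\}$, where $M$ is the least multiple of $\varepsilon$ exceeding $(1+\varepsilon)H$. Define $f_g=0$ and, for $x\ne g$,
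$$f_x(v)=\min\Big\{M,\ \Big\lceil c(x)+\min_a\sum_yp(y|x,a)v(y)\Big\rceil_\varepsilon\Big\},$$
where $\lceil\cdot\rceil_\varepsilon$ rounds up to a multiple of $\varepsilon$. The map $f$ is monotone. Let $\tilde v$ be its least fixed point in $\Lambda^X$, which is reached by iterating from 0.

Since $c\ge1$, we have $f((1+\varepsilon)v_g)\le(1+\varepsilon)v_g$. Hence $\tilde v\le(1+\varepsilon)v_g<M$. The policy $\pi$ that is greedy for $\tilde v$ therefore satisfies
$$\tilde v(x)\ge c(x)+\sum_yp(y|x,\pi(x))\tilde v(y)\qquad(x\ne g).$$
Its expected cost is thus at most $\tilde v$. So $\tilde v(s)$ and $\pi(s)$ are $(1+\varepsilon)$-accurate answers.

For a cluster $R$ and exit values $u$ from $\Lambda$, let $v_R[u]$ be the least fixed point of $(f_x)_{x\in R}$. For every $u$, a leaf stores this value. Any other cluster stores the values of $v_R[u]$ at the entrances of its two children, which include its own entrances.

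To compute an entry, start these at most $4b$ values at 0 and repeatedly update them from the children's tables. The values never decrease, so they stabilize in $O(|\Lambda|)$ rounds. By monotonicity, the children's solutions never exceed $v_R[u]$. At termination they join into a fixed point on $R$, which must therefore equal $v_R[u]$.

Each table thus takes $O(|\Lambda|^{b+1})$ time. An update affects only the $O(\log n)$ clusters containing the changed state. To obtain $\tilde v(x)$, descend from the root to $\{x\}$, reading off the exit values of each child along the way. ∎

## 6 Related Work

Hauskrecht, Meuleau, Kaelbling, Dean, and Boutilier (1998) and Parr (1998) cache policies for a region as its exit values vary. Parr noted that such caches may be large, and also studied generating policies on demand. A bound on cache size leaves open implicit representations and adaptive methods; our time bounds cover these as well. Theorem 2(b) is a recursive form of the grid of exit values used in those papers. We include it, like the application of Dong et al. (2021), only to calibrate the lower bounds. The exponent $(b-1)/2$ behind Theorem 3 is the one familiar from approximating convex bodies in $b$ dimensions by polytopes (Dudley, 1974).

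On graphs of constant treewidth, path problems admit logarithmic-time weight updates (Hagerup, 2000; Chatterjee, Ibsen-Jensen, Pavlogiannis, & Goyal, 2015). Chatterjee and Łącki (2013) exploit low treewidth for qualitative questions about MDPs. Asadi, Chatterjee, Goharshady, Mohammadi, and Pavlogiannis (2020) evaluate Markov chains of constant treewidth in linear time. Theorem 1 shows that, under the formula hypothesis, fast updates do not extend to optimal expected costs, even approximately.

The closest lower bound is that of Chatterjee, Dvořák, Henzinger, and Loitzenbauer (2016). Under SETH, they prove that answering many almost-sure reachability questions in a sparse MDP takes essentially quadratic time. Their reduction uses separators that grow with the instance. To our knowledge, polynomial lower bounds on replanning at constant width have not been published.

Several ingredients are borrowed. Simulating Boolean gates by choice and chance goes back to Papadimitriou and Tsitsiklis (1987). Enumerating partial assignments through updates follows Abboud and Vassilevska Williams (2014). Abboud, Hansen, Vassilevska Williams, and Williams (2016) advocated hardness assumptions on formulas. The ladder is a version, using only minima and averages, of the folding constructions of Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Our contribution is to pass an assignment through constantly many exit values, and then to amplify the resulting gap while keeping the width constant and the horizon polynomial.

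## 7 Discussion and Future Directions

The corridor also applies to probabilistic model checking. Close a gate by deleting the action that leads to it, and make the pit a dead end. The proof of Lemma 2 shows that the maximum probability of reaching $g$ from $z_0$ is then at least $1-e^{-4N^2}$ or at most $e^{-4N^2}$. Thus the conditional bound of Theorem 1(a) also holds for distinguishing these two cases under insertions and deletions of actions.

Our results concern the worst case and do not conflict with the speed-ups measured by Isaza et al. (2008). Theorem 3 says nothing about constant accuracy. Theorem 1 uses polynomially large changes of congestion, and its instances are not gridworlds. It would be useful to know whether planarity, or congestion that varies only by a constant factor, restores fast repair without a polynomial dependence on the horizon.

Two quantitative gaps remain. The best exponent of $H$ lies between $b/4-1$ and $b+1$, and Theorem 1 does not cover hierarchies with at most four exits.

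## 8 Conclusions

Bottlenecks at every scale make replanning logarithmic for deterministic problems and for Markov chains. Under the formula hypothesis, and hence under SETH, they do not do so for MDPs. With a large enough constant number of exits, a change of congestion costs almost as much as solving the problem again, even when only a crude first action is required. With fixed costs and two exits, the same holds for a change of goal at sufficiently fine inverse-polynomial accuracy, once preprocessing time is counted.
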